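\documentclass[12pt,onecolumn,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\begin{document}

\title{A reflection proof of the reachability and observability
  conditions for path and cycle graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Parlangeli and Notarstefano on the
  reachability and observability of Laplacian consensus on an unweighted path,
  for any number of nodes $n$ and any nonempty set of individually controlled
  (observed) nodes. Extend a state to the integers by reflecting it at the ends
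  of the path. The state is unobservable from node $i$ exactly when the
  extension is odd about $i$, that is, when a shift by $2i-1$ reverses its
  sign. A greatest common divisor then gives the whole unobservable subspace,
  with no use of eigenvalues or of the Popov--Belevitch--Hautus test. The
  closed form of the unobservable eigenvalues and eigenvectors follows by
  substitution, and the same argument covers unweighted cycles. Two statements
  in the original preprint are false as printed, namely the congruence for
  several nodes of a path and the theorem for cycles. We give counterexamples
  and prove the corrected statements.
\end{abstract}

\section{Introduction}

In a network running a consensus algorithm, usually only a few agents can be
driven or measured from outside. Whether they suffice to steer the whole state,
or to reconstruct it, depends on where they sit in the communication graph. For
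paths and cycles, Parlangeli and Notarstefano \cite{PN} found that the answer is
arithmetic. Their main theorem determines, from the odd prime factors of the
number of nodes, the sets of nodes from which a path is unreachable
(unobservable), together with the eigenvalues and eigenvectors that are lost.
This paper gives a simpler proof of that theorem and of its companion for
cycles.

Earlier work falls into two groups. The first contains the existing proofs. All
those known to us are spectral and start from the Popov--Belevitch--Hautus (PBH)
test. In \cite{PN} the chosen nodes cut the Laplacian into tridiagonal blocks of
two types. The spectra of the blocks are computed and compared, and their
eigenvectors are glued together. Dai, Yu and Xie \cite{DYX} work with the same
blocks; see also \cite{LJ} for a later study of the problem. A shorter route is
to diagonalize the whole matrix and locate the zeros of its eigenvectors. Maks
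\cite{Maks} does this for the adjacency matrix, with one node of a path or two
nodes of a cycle. The method carries over to the Laplacian of a path through the
cosine basis of \cite{Strang}, and we regard it as the simplest one available so
far. Wan and Zhang \cite{WZ} give the observability criterion for an arbitrary
set of nodes of a cycle.

The second group supplies the ideas that we combine. A symmetry of the graph
fixing the control nodes is a known obstruction to reachability \cite{RJME}.
Even extension at a boundary is the classical method of images, used for these
matrices in \cite{Strang}, and reflection symmetries of path eigenvectors are
exploited in \cite{NP}. The triangular relation between powers of the Laplacian
and distances from a node underlies the bounds of \cite{ZCC}. For a cycle, our
Lemma~\ref{lem:odd} is an instance of the single-leader result for
distance-regular graphs given there. Its continuous analogue is the balance law
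of Magnanini and Sakaguchi for the heat equation \cite{MS}.

Our contribution has two parts. The first is the proof. Once a path is unfolded
onto the integers, symmetry becomes the \emph{only} obstruction to
observability, and each observation node prescribes the behavior of an
unobservable state under one shift. The binomial theorem and a greatest common
divisor then yield the criterion and the entire unobservable subspace. Compared
with the eigenvector route, there is no PBH test, no diagonalization of the
Laplacian, no trigonometric equation to solve and no separate treatment of
double eigenvalues. Cosines enter only at the end, to write down the eigenvalues
that the theorem asks for. Repeated prime factors and several nodes require no
additional argument.

The second part concerns the statements. In the preprint version of \cite{PN},
the chain of congruences for several nodes of a path lacks a final
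``$\equiv0$'', and the cycle theorem overlooks a parity condition.
Remarks~\ref{rmk:path} and~\ref{rmk:cycle} give counterexamples. The corrected
criterion for cycles is already in \cite{Maks,WZ}, and there we claim only the
proof.

Section~\ref{sec:prelims} sets up the problem. Section~\ref{sec:unfold}
introduces the unfolding and proves the one lemma that we need.
Section~\ref{sec:main} treats paths and then cycles.

\paragraph*{Notation}
The vectors $e_i$ form the canonical basis, and $\Pi v$ is the vector $v$ read
backwards. We let $N_h$ be the $h\times h$ tridiagonal matrix with diagonal
$(1,2,\dots,2)$ and with $-1$ next to the diagonal. A sequence
$x:\integer\to\real$ is \emph{odd about} $i$ if $x(2i-j)=-x(j)$ for all
$j\in\integer$.

\section{Preliminaries and problem set-up}
\label{sec:prelims}

\subsection{Network model}
The path has nodes $1,\dots,n$, with $n\ge2$, and edges $\{j,j+1\}$ for
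$1\le j<n$. The cycle, with $n\ge3$, also has the edge $\{n,1\}$. The Laplacian
$L$ is given by $(Lx)_j=\sum_k(x_j-x_k)$, where $k$ runs over the neighbors of
$j$. For a nonempty set $I_o=\{i_1<\dots<i_m\}$ of control (observation) nodes
we consider
\[
  \dot x=-Lx+Bu,\qquad y=B^Tx,\qquad B=[\,e_{i_1}\,|\,\cdots\,|\,e_{i_m}\,].
\]

\subsection{Standard facts}
The reachable subspace $X_r$ is spanned by the vectors $L^ke_i$ with $k\ge0$ and
$i\in I_o$. The unobservable subspace is
\begin{equation}
  X_{no}=\{x\in\real^n \mid (L^kx)_i=0 \text{ for all } k\ge0,\ i\in I_o\}.
  \label{eq:Xno}
\end{equation}
Since $L$ is symmetric, $X_{no}=X_r^\perp$. Hence the graph is reachable from
$I_o$ if and only if it is observable from $I_o$, and it suffices to find
$X_{no}$. An eigenvector of $L$, and its eigenvalue, are called
\emph{unreachable (unobservable)} if the eigenvector vanishes on $I_o$. By
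\eqref{eq:Xno}, these are the eigenvectors lying in $X_{no}$.

We use one fact from number theory. If $U$ is an invertible map, the integers
$a$ with $U^ax=x$ form a subgroup of $\integer$. Therefore
\begin{equation}
  U^{a_1}x=\dots=U^{a_s}x=x
  \quad\Longleftrightarrow\quad U^{\gcd(a_1,\dots,a_s)}x=x.
  \label{eq:gcd}
\end{equation}

\section{Unfolding of paths and cycles onto the integers}
\label{sec:unfold}

We regard a state $x\in\real^n$ as a sequence on $\integer$ with $x(j)=x_j$ for
$1\le j\le n$. On the cycle we extend it with period $n$. On the path we extend
it by reflection,
\[
  \dots,x_2,x_1\;\big|\;x_1,x_2,\dots,x_n\;\big|\;x_n,x_{n-1},\dots,
\]
so that the states of the path are exactly the sequences satisfying
\begin{equation}
  x(1-j)=x(j),\qquad x(j+2n)=x(j)\qquad(j\in\integer).
  \label{eq:path}
\end{equation}
With these conventions, on both graphs,
\begin{equation}
  (Lx)(j)=2x(j)-x(j-1)-x(j+1)\qquad(j\in\integer).
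  \label{eq:L}
\end{equation}
Indeed, the formula is correct for $1\le j\le n$, because
$(x(0),x(n+1))$ equals $(x_1,x_n)$ on the path and $(x_n,x_1)$ on the cycle. It
then holds for all $j$, because the right-hand side inherits the periods and
reflection symmetries of $x$.

\begin{lemma}[Unobservable means odd]
  \label{lem:odd}
  A state $x$ of a path or a cycle is unobservable from node $i$ if and only if
  it is odd about $i$.
\end{lemma}

\begin{IEEEproof}
  Let $s_\ell=x(i+\ell)+x(i-\ell)$. By \eqref{eq:L}, $L=-S^{-1}(I-S)^2$, where
  $(Sx)(j)=x(j+1)$ is the shift on sequences. The binomial theorem gives
  \[
    (L^kx)(i)=\frac12\binom{2k}{k}s_0
      +\sum_{\ell=1}^{k}(-1)^\ell\binom{2k}{k+\ell}s_\ell\qquad(k\ge0).
  \]
  This system is triangular with nonzero diagonal. So all the $(L^kx)(i)$
  vanish if and only if all the $s_\ell$ do.
\end{IEEEproof}

\section{Reachability and observability of path and cycle graphs}
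\label{sec:main}

\subsection{Path graphs}
One integer determines the answer. We state the theorem in terms of it, and then
translate it into the four statements of \cite{PN}.

\begin{theorem}[Path reachability and observability]
  \label{thm:path}
  For a path with $n$ nodes and a nonempty set $I_o=\{i_1,\dots,i_m\}$, let
  \[
    g=\gcd(n,\,2i_1-1,\,\dots,\,2i_m-1),\qquad h=(g-1)/2 .
  \]
  \begin{enumerate}
  \item The subspace $X_{no}=X_r^\perp$ consists of the vectors
    \begin{equation}
      \big[\,v^T\ \ 0\ \ {-(\Pi v)^T}\ \ {-v^T}\ \ 0\ \ (\Pi v)^T\ \ \dots\ \
      (-1)^{n/g}(\Pi v)^T\,\big]^T,\qquad v\in\real^h,
      \label{eq:blocks}
    \end{equation}
    formed by $n/g$ copies of the block $[\,v^T\ \,0\ \,{-(\Pi v)^T}\,]$ with
    alternating signs. In particular, the path is reachable (observable) from
    $I_o$ if and only if $g=1$.
  \item The unreachable (unobservable) eigenvalues are exactly
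    \begin{equation}
      \lambda_\nu=2-2\cos\theta_\nu,\qquad
      \theta_\nu=\frac{(2\nu-1)\pi}{g},\qquad \nu=1,\dots,h.
      \label{eq:eigs}
    \end{equation}
    The corresponding eigenvectors $V_\nu(j)=\cos\big((j-\frac12)\theta_\nu\big)$
    form a basis of $X_{no}$. Each $V_\nu$ has the form \eqref{eq:blocks}, with
    $v=v_\nu$ an eigenvector of $N_h$ for $\lambda_\nu$.
  \end{enumerate}
\end{theorem}

\begin{IEEEproof}
  To prove (i), let $(Ux)(j)=-x(j+1)$. By \eqref{eq:path}, every state satisfies
  $U^{2n}x=x$ and $x(2i-j)=x(j-(2i-1))$. Thus $x$ is odd about $i$ if and only
  if $U^{2i-1}x=x$. The greatest common divisor of $2n$ and the odd numbers
  $2i-1$, $i\in I_o$, is $g$. By Lemma~\ref{lem:odd} and \eqref{eq:gcd}, $X_{no}$
  is therefore the space of sequences with
  \begin{equation}
    x(1-j)=x(j),\qquad x(j+g)=-x(j)\qquad(j\in\integer).
    \label{eq:anti}
  \end{equation}
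  The second condition says that the block $x(1),\dots,x(g)$ repeats with
  alternating signs. Given this, the first reads $x(g+1-j)=-x(j)$, which says
  that the block is $[\,v^T\ \,0\ \,{-(\Pi v)^T}\,]$.

  To prove (ii), note that $V_\nu$ satisfies \eqref{eq:anti}, because
  $g\theta_\nu$ is an odd multiple of $\pi$. By \eqref{eq:L} and the identity
  $\cos(a-\theta)+\cos(a+\theta)=2\cos\theta\cos a$, we have
  $LV_\nu=\lambda_\nu V_\nu$. Since $0<\theta_1<\dots<\theta_h<\pi$, the
  $\lambda_\nu$ are distinct and $V_\nu(1)\ne0$. So the $V_\nu$ are a basis of
  the $h$-dimensional space $X_{no}$, on which $L$ has no other eigenvalue.
  Finally, as $V_\nu(h+1)=0$, the first $h$ rows of $LV_\nu=\lambda_\nu V_\nu$
  read $N_hv_\nu=\lambda_\nu v_\nu$.
\end{IEEEproof}

For an odd divisor $q$ of $n$, define
\[
  I_o^q=\Big\{\ell q-\tfrac{q-1}{2}\ \Big|\ \ell=1,\dots,\tfrac nq\Big\}
       =\big\{i\in\{1,\dots,n\}\ \big|\ q \text{ divides } 2i-1\big\}.
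\]
The next corollary is \cite[Theorem~4.4]{PN}, together with its extension to
repeated prime factors \cite[Remark~4.5]{PN}. The only correction is the final
``$\equiv0$'' in (ii).

\begin{corollary}[The conditions of Parlangeli and Notarstefano]
  \label{cor:PN}
  For a path with $n$ nodes the following hold.
  \begin{enumerate}
  \item The path is unreachable (unobservable) from node $i$ if and only if
    $n-i\equiv i-1 \pmod p$ for some odd prime $p$ dividing $n$.
  \item It is unreachable (unobservable) from $I_o=\{i_1<\dots<i_m\}$ if and
    only if, for some odd prime $p$ dividing $n$,
    \begin{equation}
      2(i_1-1)+1\equiv i_2-i_1\equiv\dots\equiv i_m-i_{m-1}
      \equiv 2(n-i_m)+1\equiv0 \pmod p .
      \label{eq:chain}
    \end{equation}
  \item For every odd divisor $q>1$ of $n$, in particular every odd prime or odd
    prime power dividing $n$, it is unreachable (unobservable) from $I_o^q$. The
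    lost eigenvalues and eigenvectors are those of Theorem~\ref{thm:path} with
    $g=q$.
  \item For a single node $i$, the lost eigenvalues, the lost eigenvectors and
    the space $X_{no}=X_r^\perp$ that they span are those of
    Theorem~\ref{thm:path} with $g=\prod_p p^{\alpha_p}$. Here $p$ runs over the
    odd primes dividing $n$, and $\alpha_p\ge0$ is the largest $\alpha$ such
    that $p^\alpha$ divides $n$ and $i\in I_o^{p^\alpha}$. If $n$ has no
    repeated odd prime factor, $g$ is the product of all these primes $p$ with
    $i\in I_o^p$.
  \end{enumerate}
\end{corollary}

\begin{IEEEproof}
  We have $g>1$ if and only if some odd prime $p$ divides $n$ and every $2i-1$,
  $i\in I_o$. Statement (i) follows from $(n-i)-(i-1)=n-(2i-1)$. For (ii), an
  odd $p$ divides every $2i-1$ if and only if it divides $2i_1-1$ and all the
  gaps $i_{a+1}-i_a$. If it also divides $n$, it then divides
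  $2(n-i_m)+1=2n-(2i_m-1)$. In (iii) the numbers $2i-1$ are
  $q,3q,\dots,2n-q$, so $g=q$. Statement (iv) is the prime factorization of
  $\gcd(n,2i-1)$.
\end{IEEEproof}

In particular, the path is reachable (observable) from every single node if and
only if $n$ is a power of two. Indeed, $g$ is an odd divisor of $n$, and an odd
prime factor $p$ of $n$ gives $g=p$ at node $(p+1)/2$.

\begin{remark}[The zero in the chain of congruences]
  \label{rmk:path}
  In \cite{PN} the terms of \eqref{eq:chain} are only required to have a common
  residue $c$. The two end terms plus twice the gaps add up to $2n$, so
  $2mc\equiv0\pmod p$. Hence $c\equiv0$ is automatic when $p$ does not divide
  $m$. In general it must be imposed. For $n=9$ and $I_o=\{4,5,6\}$ the terms
  are $7,1,1,7$, all congruent modulo $3$, but $g=1$ and the path is observable.
\end{remark}

As an example, take $n=6$ and $i=2$. The unfolded state is
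$\dots,x_3,x_2,x_1\,|\,x_1,x_2,\dots,x_6$. Oddness about node $2$ gives $x_2=0$,
$x_3=x_4=-x_1$, $x_5=-x_2$ and $x_6=-x_3$. So $X_{no}$ is spanned by
$[\,1\ \ 0\ \ {-1}\ \ {-1}\ \ 0\ \ 1\,]^T$, which is \eqref{eq:blocks} with
$g=3$. Its eigenvalue is $1$.

\begin{remark}[Other fields]
  The proofs of Lemma~\ref{lem:odd} and Theorem~\ref{thm:path}(i) use no
  property of the real field except $2\ne0$. So \eqref{eq:blocks} describes the
  space \eqref{eq:Xno} over every field of characteristic other than two. This
  includes cases where $L$ has no basis of eigenvectors at all. For instance,
  for $n=3$ in characteristic $3$, the characteristic polynomial of $L$ is
  $s^2(s-1)$ and the kernel is one-dimensional.
\end{remark}

\subsection{Cycle graphs}
A cycle has no ends, so the first observation node provides the reflection.

\begin{theorem}[Cycle reachability and observability]
  \label{thm:cycle}
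  For a cycle with $n$ nodes and a nonempty set $I_o=\{i_1<\dots<i_m\}$, let
  \[
    \gamma=\gcd(i_2-i_1,\,\dots,\,i_m-i_{m-1},\,n+i_1-i_m),\qquad
    d=\gcd(n,2\gamma),
  \]
  so that $\gamma=n$ when $m=1$.
  \begin{enumerate}
  \item The subspace $X_{no}=X_r^\perp$ consists of the sequences that are odd
    about $i_1$ and have period $d$. Its dimension is $\lfloor(d-1)/2\rfloor$.
    In particular, the cycle is reachable (observable) from $I_o$ if and only if
    $d\le2$.
  \item The unreachable (unobservable) eigenvalues are exactly
    $2-2\cos(2\pi\nu/d)$ for the integers $1\le\nu<d/2$. The corresponding
    eigenvectors $V_\nu(j)=\sin\big(2\pi\nu(j-i_1)/d\big)$ form a basis of
    $X_{no}$.
  \end{enumerate}
\end{theorem}

\begin{IEEEproof}
  Let $x$ be odd about $i_1$. It is also odd about $i$ if and only if
  $x(2i-j)=x(2i_1-j)$ for all $j$, that is, $S^{2(i-i_1)}x=x$. Every state
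  satisfies $S^nx=x$. The greatest common divisor of $n$ and the numbers
  $i-i_1$, $i\in I_o$, is $\gamma$, so that of $n$ and the numbers $2(i-i_1)$ is
  $d$. Lemma~\ref{lem:odd} and \eqref{eq:gcd} now give the description of
  $X_{no}$. Its elements are freely determined by the values $x(i_1+\ell)$ with
  $1\le\ell<d/2$, which proves (i).

  Each $V_\nu$ is odd about $i_1$, has period $d$ and is nonzero at $i_1+1$. By
  \eqref{eq:L} it is an eigenvector with the stated eigenvalue. These
  eigenvalues are distinct and their number is $\dim X_{no}$, which proves (ii).
\end{IEEEproof}

The corrected form of \cite[Theorem~4.10]{PN} follows. It applies in particular
to the nodes of one residue class modulo a prime factor $p$ of $n$, for which
$\gamma=p$.

\begin{corollary}[Conditions in terms of the gaps]
  \label{cor:cycle}
  The cycle is reachable (observable) from $I_o$ if and only if $\gamma=1$, or
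  $\gamma=2$ and $n\equiv2\pmod4$. The unreachable (unobservable) eigenvalues
  are $2-2\cos(\kappa\pi/\gamma)$, where $1\le\kappa<\gamma$ and
  $\kappa n/\gamma$ is even. For $i_1=1$ the corresponding eigenvectors are
  \[
    \big[\,0\ \ w^T\ \ 0\ \ (-1)^\kappa w^T\ \ 0\ \ w^T\ \ \dots\,\big]^T,
    \qquad w_j=\sin(j\kappa\pi/\gamma),\quad j=1,\dots,\gamma-1 .
  \]
\end{corollary}

\begin{IEEEproof}
  Apply Theorem~\ref{thm:cycle}. If $n/\gamma$ is even, then $d=2\gamma$ and we
  put $\kappa=\nu$. If $n/\gamma$ is odd, then $d=\gamma$ and we put
  $\kappa=2\nu$.
\end{IEEEproof}

Two adjacent nodes have $\gamma=1$, and so does every pair when $n$ is prime. A
composite $n$ either equals $4$ or has a proper divisor at least $3$, and a pair
at distance $2$, respectively at that distance, fails the criterion. So the
cycle is reachable (observable) from every pair of nodes if and only if $n$ is
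prime, as stated in \cite{PN}.

\begin{remark}[The parity condition]
  \label{rmk:cycle}
  The statement in \cite{PN} has the criterion $\gamma=1$, admits every
  $\kappa<\gamma$, and omits the signs $(-1)^\kappa$. Each of these needs
  correcting. For $n=6$ and $I_o=\{1,3\}$ we have $\gamma=d=2$, and the cycle is
  observable; see also \cite[Example~7]{Maks}. For $n=15$ and $\gamma=3$, the
  choice $\kappa=1$ gives the value $1$, which is not an eigenvalue of $L$. For
  $n=6$ and $I_o=\{1,4\}$, the unobservable eigenvector for the eigenvalue $1$
  is $[\,0\ \ 1\ \ 1\ \ 0\ \ {-1}\ \ {-1}\,]^T$, with a change of sign. The
  criterion $d\le2$ is that of \cite[Theorem~20]{Maks} for two nodes, and is
  equivalent to that of \cite[Theorem~1.4(i)]{WZ} in general.
\end{remark}

\section{Conclusions}
On an unweighted path or cycle, a state is unobservable exactly when its
unfolding is odd about every observation node. Two reflections compose to a
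shift, and several shifts reduce to their greatest common divisor. This accounts
for both the arithmetic conditions of \cite{PN} and the repeating blocks in the
unobservable eigenvectors. The argument relies on equal edge weights, and it
does not address weighted graphs or grids.

\end{document}
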